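# AN EXACT CONVERGENCE CRITERION FOR BLOCK-ITERATIVE PROJECTION METHODS WITH PERIODIC OR REGULAR CONTROLS

Claude

*Autonomous unpublished manuscript*

Block-iterative projection methods with relaxation parameters in the closed interval $[0,2]$ are studied for consistent convex feasibility problems in finite-dimensional spaces. The controls considered are periodic or, more generally, have coefficients which do not fall abruptly from one period to the next. A necessary and sufficient condition is proved for such a control to solve all these problems, from every starting point and starting time. It consists of a connectivity test and the infeasibility of one semidefinite program. For affine sets the program can be replaced by the folding of a graph. For general convex sets, deciding whether a periodic control fails is polynomial-time equivalent to semidefinite feasibility.

KEY WORDS: Convex feasibility problem, block-iterative projection method, relaxation parameter, reflection, Stallings folding, semidefinite programming.

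## 1. INTRODUCTION

Let $Q_i$, $i\in I=\{1,\dots,m\}$, be closed convex subsets of a finite-dimensional Euclidean space $X$, with nonempty intersection $Q$. Below, a *problem* always means such a family. The block-iterative projection (BIP) method of Aharoni and Censor [1] looks for a point of $Q$ by the iteration

$$x^{k+1}=x^k+\lambda_k\Big(\sum_{i\in I}w_k(i)P_ix^k-x^k\Big).\tag{1.1}$$

Here $P_i$ is the orthogonal projection onto $Q_i$, and the weights $w_k(i)$ are nonnegative with sum 1. We call the sequence $\{(\lambda_k,w_k)\}$ a *control*. It is fixed in advance, and $\lambda_k\in[0,2]$ throughout. The value 2 gives the reflection steps of Cimmino [5] and of Motzkin and Schoenberg [9].

Which controls solve every problem? Several sufficient conditions are known. Aharoni and Censor need only $\sum_kw_k(i)=\infty$ for each $i$, provided that the $\lambda_k$ stay away from 0 and 2. Butnariu and Censor [4] allow the $\lambda_k$ to approach or equal 2 when they stay away from 0, the weights accumulate at a positive weight function, and $Q$ has interior points. They also show that the method can oscillate when the interior is empty. Bauschke and Kruk [3] treat a particular mixture of projections with a reflection in an obtuse cone.

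The closest result known to us is that of Szwarc [13], which extends a theorem of Bauschke and Borwein [2]. He divides time into windows in which every set is used. In each window he takes the least harmonic mean of $\lambda_kw_k(i)$ and $2-\lambda_k$ over the active indices, and he requires the sum of these minima to diverge. A window containing a reflection step contributes nothing to that sum.

An exact answer must take the order of the steps into account. Write $R_i=2P_i-\mathrm{Id}$. We shall see that periodic repetition of the five steps $R_1,P_2,R_1,P_1,R_2$ solves every problem with two sets. The same steps in the order $R_1,R_1,P_1,R_2,P_2$ solve every problem with two affine sets, but fail for two half-lines.

We give the exact answer for *regular* controls, defined in 2.2. This class contains all periodic controls and all controls whose parameters are monotone along each residue class modulo a period $p$. Weights may tend to 0, and relaxation parameters may tend to 0 or 2. To such a control we attach a periodic *pattern*, which records the series of coefficients that diverge. We prove the following.

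* Every BIP sequence of a regular control is asymptotic to a sequence of exact reflections prescribed by the pattern (Theorem 3.1).
* A regular control solves all affine problems if and only if its pattern is connected and folds to a point (Theorem 4.3).
* A regular control solves all convex problems if and only if its pattern is connected and an explicit system of inequalities between inner products of $p$ vectors has only constant solutions. Otherwise it fails for polyhedral cones in dimension at most $p$ (Theorem 4.4).
* Every semidefinite feasibility problem can be encoded, in polynomial time, as the question whether a periodic control with $\lambda_k\in\{1,2\}$ fails (Theorem 5.1). The number of sets is part of the input here.

The criterion is false without regularity (Example 4.6), and we do not characterize all controls. For affine problems we also settle the recurrent controls, which include almost all realizations of stationary random ones (Theorem 4.7).

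Several ideas are borrowed. Trapping the iterates near a cluster point goes back to [1]; here they are trapped near a moving orbit. The minimality of limit sets of nonexpansive maps is classical [6]. Graphs of divergent series of weights occur in the theory of consensus [15]. Folding is due to Stallings [12], and reduction to a finite field to Mal'cev [8]. Describing projections by inequalities on a Gram matrix is standard in performance estimation [14], and Goujaud, Dieuleveut and Taylor [7] use semidefinite programs to find cycles of first-order methods. A cycle disproves convergence. The main point of Theorem 4.4 is the converse: for a connected pattern, the absence of cycles of the single length $p$ proves convergence.

## 2. PRELIMINARIES

**2.1** Put $I_0=I\cup\{0\}$, $R_0=\mathrm{Id}$, and

$$a_k(0)=1-\lambda_k/2,\qquad a_k(i)=\lambda_kw_k(i)/2\quad(i\in I).$$

These numbers are nonnegative with sum 1, and (1.1) becomes

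$$x^{k+1}=\sum_{i\in I_0}a_k(i)R_ix^k.\tag{2.1}$$

Each $R_i$ is nonexpansive. For $i\in I$ its set of fixed points is $Q_i$.

A *BIP sequence* is a sequence satisfying (2.1) from some time $n$ on, with $x^n$ arbitrary. A control *solves* a problem if all its BIP sequences converge to points of $Q$. Arbitrary starting times make this notion independent of finitely many initial steps, as are the sufficient conditions quoted above.

**2.2** Let $p$ be a positive integer. A control is *$p$-regular* if there are $c\in\,]0,1]$ and a summable sequence $e_k\ge0$ such that

$$a_{k+p}(i)\ge c\,a_k(i)-e_k,\qquad(k\ge0,\ i\in I_0).\tag{2.2}$$

This holds, for instance, if $\sum_k|a_{k+p}(i)-a_k(i)|<\infty$ for all $i$. It also holds if $a_{k+p}(i)\ge a_k(i)/2$ for all $k$ and $i$, so the coefficients need not converge. The *pattern* of a $p$-regular control is the sequence of *blocks*

$$B_k=\Big\{i\in I_0\ \Big|\ \sum_{n=0}^\infty a_{k+np}(i)=\infty\Big\}.\tag{2.3}$$

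The blocks are nonempty, $B_{k+p}=B_k$, and

$$\sum_k\sum_{i\notin B_k}a_k(i)<\infty.\tag{2.4}$$

For a control of period $p$, the block $B_k$ is the support of $a_k$.

**2.3** The following facts hold for all controls.

PROPOSITION *Let $\{x^k\}$ be a BIP sequence, and put $\ell_k=\sum_{i\in I_0}a_k(i)\|R_ix^k-x^{k+1}\|^2$.*

*i) For each $z\in Q$ the sequence $\|x^k-z\|$ is nonincreasing, and $\sum_k\ell_k<\infty$.*

*ii) Suppose that $n_\nu\to\infty$, $x^{n_\nu}\to u^0$ and $a_{n_\nu+k}\to a_k^*$ for every $k\ge0$. Then the limits $u^k=\lim_\nu x^{n_\nu+k}$ exist, and $R_iu^k=u^{k+1}$ whenever $a_k^*(i)>0$.*

*Proof* By (2.1),

$$\|x^{k+1}-z\|^2+\ell_k=\sum_ia_k(i)\|R_ix^k-z\|^2\le\|x^k-z\|^2,$$

which gives (i). If $a_k^*(i)>0$, then $\ell_{n_\nu+k}\to0$ implies $R_ix^{n_\nu+k}-x^{n_\nu+k+1}\to0$. Such an $i$ exists for each $k$, so (ii) follows by induction. ■

**2.4** Let $A_0,A_1,\dots$ be nonempty subsets of $I_0$. An *orbit* of $\{A_k\}$, for a given problem, is a sequence $\{y^k\}$ such that

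$$R_iy^k=y^{k+1},\qquad(k\ge0,\ i\in A_k),\tag{2.5}$$

and such that $\|y^k-z\|$ is independent of $k$ for each $z\in Q$. The second requirement follows from the first if the sets are affine or the sequence is periodic. An orbit which meets $Q$ is constant, and we call it *trivial*.

Let $\rho=\|y^0-z\|$ for some $z\in Q$. From $\|R_ix^k-y^{k+1}\|\le\|x^k-y^k\|+\|R_iy^k-y^{k+1}\|$ we obtain, for every BIP sequence,

$$\|x^{k+1}-y^{k+1}\|\le\|x^k-y^k\|+2\rho\sum_{i\notin A_k}a_k(i).\tag{2.6}$$

## 3. A CHARACTERIZATION OF THE LIMIT BEHAVIOR

**3.1** We first describe the BIP sequences of a regular control, whether or not they converge.

THEOREM *Let $\{x^k\}$ be a BIP sequence of a $p$-regular control. There is an orbit $\{y^k\}$ of its pattern such that $x^k-y^k\to0$. Moreover, for every $\varepsilon>0$, the set of integers $n\ge0$ satisfying*

$$\sup_{k\ge0}\|y^{k+np}-y^k\|<\varepsilon\tag{3.1}$$

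*is infinite and has bounded gaps.*

*Proof* The argument has three steps.

*Step 1: a compact family of orbits.* Choose multiples $n_\nu$ of $p$ to which Proposition 2.3(ii) applies. For $0\le k<p$ choose $i_k$ with $a_k^*(i_k)>0$, and extend this choice periodically. By (2.2), $a^*_{k+p}(i)\ge c\,a_k^*(i)$. Hence $a_k^*(i_k)>0$ and $u^{k+1}=R_{i_k}u^k$ for all $k$.

Let $F=R_{i_{p-1}}\cdots R_{i_0}$, and let $\Omega$ be the set of cluster points of the bounded sequence $u^{np}=F^nu^0$. This set is nonempty and compact, $F(\Omega)=\Omega$, and its elements are cluster points of $\{x^{np}\}$.

The $F$-iterates of any $\omega\in\Omega$ are dense in $\Omega$. Indeed, given $\omega'\in\Omega$, choose $n<n'$ with $\|u^{np}-\omega\|<\varepsilon$ and $\|u^{n'p}-\omega'\|<\varepsilon$. Then $\|F^{n'-n}\omega-\omega'\|<2\varepsilon$. By compactness we get:

(∗) For every nonempty relatively open $O\subseteq\Omega$ there is $N$ such that each $\omega\in\Omega$ has $F^n\omega\in O$ for some $0\le n<N$.

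For $\omega\in\Omega$ put $y^0(\omega)=\omega$ and $y^{k+1}(\omega)=R_{i_k}y^k(\omega)$. Then $y^{k+p}(\omega)=y^k(F\omega)$. All these points are cluster points of $\{x^k\}$, so their distance from any $z\in Q$ is $\lim_k\|x^k-z\|$. Fix one $z$ and denote this limit by $\rho$. Define

$$A_k=\{i\in I_0\mid R_iy^k(\omega)=y^{k+1}(\omega)\text{ for all }\omega\in\Omega\}.$$

These sets are $p$-periodic, $i_k\in A_k$, and each $\{y^k(\omega)\}$ is an orbit of $\{A_k\}$.

For $i\notin A_k$ the continuous function $\|R_iy^k(\omega)-y^{k+1}(\omega)\|$ is not identically zero on $\Omega$. By (∗) and periodicity, there are $N$ and $\gamma>0$ such that

$$\max_{0\le n<N}\|R_iy^{k+np}(\omega)-y^{k+np+1}(\omega)\|\ge\gamma,\qquad(\omega\in\Omega,\ k\ge0,\ i\notin A_k).\tag{3.2}$$

*Step 2: the numbers $b_k=\sum_{i\notin A_k}a_k(i)$ are summable.* The sequence $\eta_k=\sum_{j=k}^{k+Np}(\ell_j+e_j)$ is summable. Iterating (2.2) gives

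$$a_{j+np}(i)\ge c^Na_j(i)-\eta_k,\qquad(k\le j\le j+np\le k+Np).\tag{3.3}$$

Fix $h$ with $d(u^{hp},\Omega)<\gamma/16$. Fix $\kappa>0$ smaller than $c/(4(m+1))$ and than all $a^*_{hp+l}(i_l)$, $0\le l<p$. Put $s=n_\nu+hp$ with $\nu$ large. None of the preceding constants depends on $\nu$, so we may take $\sum_{k\ge s}\eta_k$ as small as required below. Since $F(\Omega)=\Omega$, one of the orbits $y^k=y^k(\omega)$ satisfies $\|x^s-y^s\|<\gamma/16$.

We prove by induction on $k\ge s$ that

$$\|x^k-y^k\|\le\gamma/8\quad\text{and}\quad\max_{i\in A_j}a_j(i)\ge\kappa\quad(k\le j<k+p).\tag{3.4}$$

This holds for $k=s$. Suppose that it holds for $s,\dots,k$. By (3.3), each $j$ with $k\le j<k+Np$ has an index $i\in A_j$ with $a_j(i)\ge c^N\kappa/2$. For this index,

$$\|x^{j+1}-y^{j+1}\|\le\|x^{j+1}-R_ix^j\|+\|x^j-y^j\|\le\Big(\frac{2\eta_k}{c^N\kappa}\Big)^{1/2}+\|x^j-y^j\|.$$

As $\eta_k$ is small, $\|x^j-y^j\|\le\gamma/4$ for $k\le j\le k+Np$.

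Now let $i\notin A_k$. By (3.2) there is $j=k+np$, with $n<N$, for which $\|R_ix^j-x^{j+1}\|\ge\gamma/2$. Hence $a_j(i)\le4\eta_k/\gamma^2$, and (3.3) yields

$$b_k\le C\eta_k,\qquad C=(m+1)c^{-N}(1+4/\gamma^2).\tag{3.5}$$

The same bound holds at the times $s,\dots,k-1$. Therefore (2.6) gives

$$\|x^{k+1}-y^{k+1}\|\le\gamma/16+2\rho C\sum_{j\ge s}\eta_j\le\gamma/8.$$

Also $b_k\le1/2$, so some $i\in A_k=A_{k+p}$ has $a_k(i)\ge1/(2(m+1))$. By (2.2), $a_{k+p}(i)\ge2\kappa-e_k\ge\kappa$. This completes the induction, and (3.5) proves that $\sum b_k<\infty$.

*Step 3: choice of the orbit.* Step 2 implies $B_k\subseteq A_k$. Thus every $\{y^k(\omega)\}$ is an orbit of the pattern. Choose $r_j\to\infty$ with $x^{r_jp}\to\omega'\in\Omega$, and $\omega_j\in\Omega$ with $F^{r_j}\omega_j=\omega'$. We may assume that $\omega_j\to\omega$. Then

$$\|x^{r_jp}-y^{r_jp}(\omega)\|\le\|x^{r_jp}-\omega'\|+\|\omega_j-\omega\|\to0.$$

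By (2.6) and Step 2, $x^k-y^k(\omega)\to0$. Finally, $\|y^{k+np}(\omega)-y^k(\omega)\|\le\|F^n\omega-\omega\|$, so the last assertion follows from (∗). ■

**3.2** For each individual problem, success therefore depends on the pattern alone.

COROLLARY *A $p$-regular control solves a problem if and only if all orbits of its pattern for that problem are trivial.*

*Proof* Sufficiency follows from Theorem 3.1. A nontrivial orbit $\{y^k\}$ keeps a constant distance $\delta>0$ from $Q$. Start the method at $x^n=y^n$. If $n$ is large, (2.4) and (2.6) give $\|x^k-y^k\|\le\delta/2$ for all $k\ge n$. ■

**3.3** For $p=1$, the oscillation in [4, Example 4.7] is the only way to fail when every set is used enough.

COROLLARY *If a control is 1-regular and $\sum_k\lambda_kw_k(i)=\infty$ for all $i\in I$, then $\{x^{2k}\}$ and $\{x^{2k+1}\}$ converge, and the midpoint of their limits belongs to $Q$.*

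*Proof* The orbit of Theorem 3.1 satisfies $P_iy^k=(y^k+y^{k+1})/2$ for all $i\in I$, so these midpoints lie in $Q$. The projection inequality at $y^{k+1}$ gives $\langle y^{k+1}-y^{k+2},y^k-y^{k+2}\rangle\le0$, that is,

$$\|y^{k+2}-y^k\|^2\le\|y^{k+1}-y^k\|^2-\|y^{k+2}-y^{k+1}\|^2.$$

Thus $y^{k+2}-y^k\to0$, and (3.1) forces $y^{k+2}=y^k$ for every $k$. ■

## 4. A CONVERGENCE ANALYSIS

**4.1** We introduce three properties of a $p$-periodic pattern $\{B_k\}$.

Join two elements of $I_0$ if they lie in a common block. The pattern is *connected* if the resulting graph on $I_0$ is connected.

Next regard step $k$ as an edge with ends $k$ and $k+1$ in $\mathbb Z/p\mathbb Z$. Let $\sim$ be the smallest equivalence relation on $\mathbb Z/p\mathbb Z$ obeying two rules:

(F1) If $0\in B_k$, then $k\sim k+1$.

(F2) If $B_k\cap B_l\ne\emptyset$ and an end of edge $k$ is equivalent to an end of edge $l$, then the two other ends are equivalent.

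The pattern *folds to a point* if there is only one class. This is decided by at most $p-1$ successive mergers. The procedure is the folding of [12], for a free product of groups of order two.

Finally, a *cycle* of the pattern is a $p$-periodic sequence of vectors $v_k$, in any Euclidean space, such that

$$v_{k+1}=v_k\quad\text{if }0\in B_k,\tag{4.1}$$

$$\langle v_k+v_{k+1},\,v_l-v_{l+1}\rangle\le0\quad\text{if }B_k\cap B_l\ne\emptyset.\tag{4.2}$$

The case $k=l$ and periodicity show that all vectors of a cycle have the same norm. The pattern is *rigid* if all its cycles are constant.

Every orbit of the pattern, for a problem with $0\in Q$, satisfies (4.1) and (4.2). Only (4.2) with a common index $i\ne0$ needs comment. In that case $P_iy^k=(y^k+y^{k+1})/2$, and similarly for $l$. The claim follows from $\langle P_iy^k-P_iy^l,\,y^l-P_iy^l\rangle\le0$ and $\|y^l\|=\|y^{l+1}\|$.

**4.2** We begin with linear subspaces.

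PROPOSITION *i) If a pattern is connected and folds to a point, then all its orbits for families of linear subspaces are trivial.*

*ii) If it is not connected, it has a nontrivial orbit for a family of subspaces of $\mathbb R$.*

*iii) If it does not fold to a point, it has a nonconstant $p$-periodic orbit for a family of subspaces in dimension at most $p$. In particular, every rigid pattern folds to a point.*

*Proof* (i) Let $E_k$ be the set of initial points $y^k$ of sequences satisfying (2.5) for the pattern from time $k$ on. It is a linear subspace, $E_{k+p}=E_k$, and $R_iE_k\subseteq E_{k+1}$ for $i\in B_k$. The $R_i$ are linear involutions. Hence all $E_k$ have the same dimension, and $R_i$ interchanges $E_k$ and $E_{k+1}$ for $i\in B_k$.

It follows that the relation $E_k=E_l$ obeys (F1) and (F2). So all $E_k$ equal one subspace $E$. Two operators whose indices lie in a common block agree on $E$. By connectedness, every $R_i$ agrees with $R_0$ on $E$. Thus $E\subseteq Q$.

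(ii) Let $S$ be a component not containing 0. Take $Q_i=\{0\}$ for $i\in S$ and $Q_i=\mathbb R$ otherwise. Each block lies in $S$ or is disjoint from it. Starting at 1 and changing sign exactly when $B_k\subseteq S$ gives a nontrivial orbit.

(iii) Let $V$ be the set of classes of $\sim$. For $i\in I$, let $s_i$ interchange the classes of $k$ and $k+1$ whenever $i\in B_k$, and fix all remaining classes. By (F2) this defines an involution of $V$. Its permutation matrix is the reflection in a subspace $Q_i$ of $\mathbb R^V$. Let $y^k$ be the coordinate vector of the class of $k$. This is a nonconstant periodic orbit, and by 4.1 it is a cycle. ■

**4.3** A translation turns consistent affine sets into subspaces. Corollary 3.2 and Proposition 4.2 therefore give the first criterion.

THEOREM *A $p$-regular control solves all consistent finite-dimensional problems with affine sets if and only if its pattern is connected and folds to a point.*

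**4.4** We now come to the main result.

THEOREM *For a $p$-regular control with relaxation parameters in $[0,2]$, the following are equivalent:*

*a) It solves every consistent convex feasibility problem in every finite-dimensional Euclidean space.*

*b) It solves every problem consisting of polyhedral cones in dimension at most $p$.*

*c) Its pattern is connected and rigid.*

*Proof* Clearly (a) implies (b).

Assume (b). The pattern is connected by Proposition 4.2(ii) and Corollary 3.2. Let $\{v_k\}$ be a cycle. In the span of its vectors define

$$Q_i=\operatorname{cone}\{v_k+v_{k+1}\mid i\in B_k\},\qquad(i\in I).$$

For $i\in B_l\cap I$, write $v_l=\tfrac12(v_l+v_{l+1})+\tfrac12(v_l-v_{l+1})$. The first term lies in $Q_i$. The second lies in the polar cone, by (4.2), and is orthogonal to the first. Hence the first term is $P_iv_l$, and $R_iv_l=v_{l+1}$. Together with (4.1), this shows that the cycle is an orbit. By Corollary 3.2 it is constant. This proves (c).

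Assume (c), and consider a BIP sequence for any problem. After a translation, $0\in Q$. Let $\{y^k\}$ be the orbit given by Theorem 3.1. It need not be periodic, so we average it. Choose $M_\nu\to\infty$ such that the limits

$$v_k=\lim_{\nu\to\infty}\frac1{M_\nu}\sum_{n<M_\nu}y^{k+np}$$

exist for $0\le k<p$. Since the orbit is bounded, they exist for all $k$ and are $p$-periodic. They satisfy (4.1). If $B_k\cap B_l\ne\emptyset$, then by 4.1 all the numbers

$$\phi(n,n')=\langle y^{k+np}+y^{k+np+1},\ y^{l+n'p}-y^{l+n'p+1}\rangle$$

are nonpositive. Their averages over $n,n'<M_\nu$ tend to $\langle v_k+v_{k+1},v_l-v_{l+1}\rangle$. Thus $\{v_k\}$ is a cycle. By rigidity it is constant, so the averages of $\phi$ tend to zero.

Suppose that $\phi(0,0)<0$. For small $\varepsilon$ we then have $\phi(n,n')\le\phi(0,0)/2$ whenever both $n$ and $n'$ satisfy (3.1). These integers have positive lower density, so the averages stay below a negative constant. This contradiction shows that

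$$\langle y^k+y^{k+1},\,y^l-y^{l+1}\rangle=0\qquad\text{whenever }B_k\cap B_l\ne\emptyset.\tag{4.3}$$

Let $L_i$ be the linear span of the vectors $y^k+y^{k+1}$ with $i\in B_k$. By (4.3), the reflection in $L_i$ maps $y^l$ to $y^{l+1}$ whenever $i\in B_l$. So $\{y^k\}$ is also an orbit for the subspaces $L_1,\dots,L_m$.

The pattern folds to a point by Proposition 4.2(iii). Part (i) of that Proposition now shows that $y^k=y^0$ for all $k$. Every $i\in I$ belongs to some block, so $R_iy^0=y^0$ for the original sets. Hence $x^k\to y^0\in Q$. ■

**4.5** We return to the two orders mentioned in the Introduction.

*Example* The steps $R_1,P_2,R_1,P_1,R_2$ have the connected pattern

$$\{1\},\ \{0,2\},\ \{1\},\ \{0,1\},\ \{2\}.$$

After scaling, a nonzero cycle consists of unit vectors $v_0=u$, $v_1=v_2=v$ and $v_3=v_4=t$. Inequality (4.2) for $(k,l)=(1,4)$ gives $\langle v,t\rangle\le\langle u,v\rangle$. For $(0,2)$ it gives

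$$1-\langle u,t\rangle\le\langle v,t\rangle-\langle u,v\rangle\le0,$$

so $t=u$. For $(3,0)$ it then gives $v=u$. The pattern is rigid, and the control solves every problem with two sets. Every window using both sets contains a reflection, so the theorem of [13] does not apply.

For the order $R_1,R_1,P_1,R_2,P_2$ and affine sets, one period is the map $P_2P_1$, and the method converges. For $Q_1=\,]-\infty,0]$, $Q_2=[0,\infty[$ and $x^0=1$, it moves between $1$ and $-1$ forever.

**4.6** Regularity cannot be omitted from Theorems 4.3 and 4.4.

*Example* Take two lines through the origin of $\mathbb R^2$ whose angle is an irrational multiple of $\pi$. Reflect a unit vector in them alternately, obtaining $\{y^k\}$. Along any arithmetic progression of times this sequence is dense in the circle. Hence there are times $k_1<k_2<\cdots$, meeting every arithmetic progression infinitely often, such that $y^{k_j}$ is within $4^{-j}$ of the line used at step $k_j$.

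Replace the reflections at these times by projections. For every $p$, the blocks (2.3) all contain 0 and form a connected rigid pattern. Yet the BIP sequence with $x^0=y^0$ satisfies $\|x^k-y^k\|\le\sum_j4^{-j}=1/3$, so it does not tend to 0.

**4.7** For affine sets, the permutation examples of Proposition 4.2 also decide a second class of controls. Call a control *recurrent* if $a_{n_\nu+k}\to a_k$ for all $k$, along some sequence $n_\nu\to\infty$. Almost periodic controls are recurrent. By Poincaré's recurrence theorem, so is almost every realization of a stationary random control.

THEOREM *A recurrent control fails on some consistent finite-dimensional affine problem if and only if there are a finite set $V$, involutions $s_1,\dots,s_m$ of $V$ with no common fixed point, and a sequence $\{v_k\}$ in $V$ such that $s_iv_k=v_{k+1}$ whenever $a_k(i)>0$. Here $s_0$ is the identity.*

*Proof* Given such data, let $Q_i\subseteq\mathbb R^V$ be the fixed space of $s_i$. The coordinate vectors of the $v_k$ form a BIP sequence with finitely many values, none of them in $Q$.

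Conversely, suppose that the control fails. Translating and restricting to $Q^\perp$, we may assume that the $Q_i$ are subspaces of $\mathbb R^d$, that $Q=\{0\}$, and that $\lim\|x^k\|>0$. Choose $i_k$ with $a_k(i_k)>0$. By recurrence and Proposition 2.3(ii), the matrices

$$(R_i-R_{i_k})R_{i_{k-1}}\cdots R_{i_0},\qquad(k\ge0,\ a_k(i)>0),\tag{4.4}$$

annihilate a common nonzero vector. So every determinant formed from $d$ of their rows vanishes. Since $Q=\{0\}$, some determinant $D$ formed from $d$ rows of the matrices $R_i-\mathrm{Id}$ is nonzero.

Consider the ring generated by $1$, $1/D$ and the entries of the $R_i$. It is finitely generated, so its quotient by a maximal ideal is a finite field $\mathbb F$. The reduced matrices $R_i$ act as involutions $s_i$ on $V=\mathbb F^d\setminus\{0\}$. They have no common fixed point, because $D$ remains nonzero. The vanishing determinants remain zero, so the reduced matrices (4.4) annihilate some $v_0\in V$. Put $v_{k+1}=s_{i_k}v_k$. ■

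## 5. THE COMPLEXITY OF THE CRITERION

**5.1** One might hope that rigidity, like folding, has a simple combinatorial test. We show that it is exactly as hard as *semidefinite feasibility*. This is the question whether a given system of rational linear equations has a symmetric positive semidefinite solution $M$. We know of no polynomial-time algorithm for it in the bit model; see [10, 11].

THEOREM *Consider the question whether a given periodic control with rational data fails on some consistent finite-dimensional convex problem, the period and $m$ being part of the input. This question and semidefinite feasibility reduce to each other in polynomial time. This remains true for controls with $\lambda_k\in\{1,2\}$ and weights uniform on their supports.*

One reduction follows from Theorem 4.4. First test connectedness. A nonconstant cycle exists exactly when there is a positive semidefinite matrix $G=(\langle v_k,v_l\rangle)$ of order $p$ satisfying (4.1), (4.2) and $\sum_k\|v_k-v_{k+1}\|^2=1$. All these conditions are linear in $G$, and slack variables turn the inequalities into equations.

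The other reduction occupies 5.2–5.5. Given a semidefinite system, we build a connected pattern which has a nonconstant cycle exactly when the system is feasible.

**5.2** *Preparing the system.* By [10], a feasible system has a solution with entries at most $2^{2^K}$ in modulus, where $K$ is a fixed polynomial in the input length. Append to $M$ the diagonal blocks

$$\begin{pmatrix}1&t_j\\t_j&t_{j+1}\end{pmatrix},\qquad0\le j<K,\quad t_0=\tfrac12,$$

and multiply the right-hand sides of the original equations by $t_K$. These blocks force $t_K>0$ and allow $t_j=2^{-2^j}$. We may therefore assume that the system, if feasible, has a positive semidefinite solution with diagonal entries at most 1.

For a symmetric solution $M$ of the linear equations, let $\Delta$ be the diagonal matrix with entries $1-M_{jj}$, and put

$$Y=\begin{pmatrix}\Delta+M&\Delta-M\\ \Delta-M&\Delta+M\end{pmatrix}.$$

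These matrices, of order $r$ say, have unit diagonal. They form a set $\mathcal Y$ described by rational linear equations in the off-diagonal entries. If the system is feasible, $\mathcal Y$ contains a positive semidefinite matrix. Conversely, the quadratic form of $Y$ at $(t,-t)$ is $4t^TMt$. So the system is feasible whenever some $Y\in\mathcal Y$ is nonnegative on the vectors with coordinate sum zero.

Introduce unknowns $\theta$ and $\xi_{\alpha\beta}$, $1\le\alpha<\beta\le r$, and make the equations of $\mathcal Y$ homogeneous by putting $Y_{\alpha\beta}=\xi_{\alpha\beta}/\theta$. With auxiliary unknowns, we rewrite them as conditions of the two forms

$$\xi=\xi',\qquad\qquad\xi=\xi'+\xi''\ \text{ with }\ \xi''\ge0,\tag{5.1}$$

the unknowns in each condition being distinct.

To do so, form the quantities $\xi_{\alpha\beta}+\theta$. Write each equation as an equality of two nonempty sums of positive integer multiples of these quantities and of $\theta$. Divide by a power of 2 exceeding all coefficients, and expand the coefficients in binary. Only copying, halving and addition are then needed. Halving is expressed by $\xi=\xi'+\xi''$, $\xi'=\xi''$.

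We obtain a number $N\ge r$, polynomial in the input length, with the following properties. There are at most $N$ unknowns and $N$ conditions. Every solution with $\theta>0$ yields a matrix of $\mathcal Y$. Every positive semidefinite $Y\in\mathcal Y$, having entries in $[-1,1]$, yields for each $\theta>0$ a solution whose values have modulus at most $N\theta$.

**5.3** *Conditions that a pattern can impose.* For a cyclic sequence of unit vectors $v_0,\dots,v_{q-1}$, write $G(k,l)=\langle v_k,v_l\rangle$. Consider any list of conditions of the forms

$$\mathrm T(k,l):\quad G(k,l)\le G(k,l+1),$$

$$\mathrm E(k,l):\quad|G(k+1,l)-G(k,l+1)|\le G(k+1,l+1)-G(k,l).$$

Form a pattern $B_0',B_0'',\dots,B_{q-1}',B_{q-1}''$ as follows. Put 0 in every $B_k'$. For each condition $\mathrm T(k,l)$ put a new index in $B_k'$ and $B_l''$. For each condition $\mathrm E(k,l)$ put a new index in $B_k''$ and $B_l''$.

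In our list every $l$ will occur in some $\mathrm T(k,l)$, so the blocks are nonempty and the pattern is connected. By (4.1) and (4.2), its nonzero cycles correspond, up to scale, to the solutions of the list. To realize the pattern, discard the blocks equal to $\{0\}$, and use uniform weights with $\lambda=1$ on the $B_k'$ and $\lambda=2$ on the $B_k''$.

We need two consequences of $\mathrm E(k,l)$. If $v_k=v_l$, then $v_{k+1}=v_{l+1}$. If $v_{k+1}=v_l$, then

$$1-G(k,l+1)\le G(l,l+1)-G(k,k+1).\tag{5.2}$$

In the latter case $v_{l+1}=v_k$ whenever the right side is nonpositive.

**5.4** *A graph and a closed walk.* Let $n=2^{J+1}>r$, with $J\ge1$ to be chosen. An *arm* $A$ is a path with vertices $A_1,A_2,\dots$ attached to a root $o=A_0$. Distinct arms share only the root. Take the following arms:

* *long* arms $L^1,\dots,L^r$ of length $n$;
* an arm of length 2 for each unknown of 5.2;
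* two arms, of lengths 3 and 2, for each addition in (5.1);
* an arm $S$ of length $J+1$;
* an arm with a single vertex $b$.

Take also a separate path $U_0,\dots,U_J$. All edges so far are called *ordinary*. Add two one-way arcs $b\to U_0$ and $U_0\to o$.

Start at $o$ and walk along each arm and back. Then go to $b$ and to $U_0$, walk along the path $U$ and back, and return to $o$. Immediately before and after every traversal of an ordinary edge, insert an excursion to a new leaf, called a *spacer*, and back. Number the positions of this closed walk modulo $q$, and assign a unit vector $v_k$ to position $k$.

For each spacer position $s$, impose $\mathrm E(s-1,s)$ and all $\mathrm T(s,l)$ with $l\ne s$. Then

$$G(s,s+1)\le G(s,s+2)\le\dots\le G(s,s-1).$$

By (5.2), $v_{s+1}=v_{s-1}$, so these inner products are all equal. Their value $g$ is the same for all spacers, since $G$ is symmetric.

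For each traversal $l\to l+1$ of an ordinary edge, impose $\mathrm T(l+1,l-1)$ and $\mathrm T(l,l+1)$. The positions $l-1$ and $l+2$ are spacers, so $G(l,l+1)=g$. Finally, impose $\mathrm E(k,l)$ for any two traversals of the same ordinary edge, in either direction.

These conditions force positions which visit the same vertex to carry the same vector. This follows by induction along the walk. Indeed, apart from the closing arc, a step reaching a vertex already visited either returns from a spacer or repeats an ordinary edge. The second case is covered by the two consequences of E in 5.3.

We may thus index the vectors by vertices. In a nonconstant solution $g<1$, and we put

$$Z(u,u')=\frac{\langle v_u,v_{u'}\rangle-g}{1-g}.$$

This matrix has unit diagonal. It vanishes on ordinary edges, and off the diagonal in the rows of spacers. Its quadratic form is nonnegative on vectors with coordinate sum zero. Conditions T and E read the same for $Z$ as for $G$. Conversely, any positive semidefinite matrix with unit diagonal and these zeros is the Gram matrix of a nonconstant solution of the conditions imposed so far.

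Ordinary edges and spacer edges are traversed in both directions. For such an edge $uu'$ and another vertex $t$, two conditions T therefore impose a *link* $Z(t,u)=Z(t,u')$. By linking to a spacer we can require any off-diagonal entry to be zero.

**5.5** *Encoding the system.* Call the entries $Z(o,A_j)$, $j\ge2$, the *slots* of the arm $A$. Each unknown of 5.2 is represented by the slot of its arm. We impose four further groups of conditions.

*Copies.* Slots of distinct arms $A,A'$ are made equal by the links

$$Z(o,A_j')=Z(A_1,A_j')=\dots=Z(A_i,A_j')=Z(A_i,A_{j-1}')=\dots=Z(A_i,o).$$

This handles the equalities in (5.1).

*Additions.* Let $A,A'$ be the arms of the condition $\xi=\xi'+\xi''$, $\xi''\ge0$. Copy $\xi,\xi',\xi''$ to $Z(o,A_2)$, $Z(o,A_2')$, $Z(o,A_3)$, respectively. Impose $Z(A_1,A_1')=0$ and the links

$$Z(A_2,A_1')=Z(A_2,o),\qquad Z(A_1,A_2')=Z(o,A_2'),$$

$$Z(A_2,A_2')=Z(A_3,A_2')=Z(A_3,A_1')=Z(A_3,o).$$

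Impose E between $A_1\to A_2$ and each of $A_1'\to A_2'$ and $A_2'\to A_1'$. These two conditions read $|\xi-\xi'|\le\xi''$ and $|\xi''|\le\xi-\xi'$. Together they are equivalent to the addition.

*A lower bound for $\theta$.* Impose E between $o\to b$ and $b\to U_0$, and link $Z(U_0,o)=Z(U_0,b)$. This gives $|1-Z(o,U_0)|\le Z(o,U_0)$, so $Z(S_0,U_0)\ge1/2$. For $1\le j\le J$ impose

$$Z(S_{j-1},U_j)=0,\qquad Z(S_j,U_{j-1})=Z(S_j,U_j),$$

and E between $S_{j-1}\to S_j$ and $U_j\to U_{j-1}$. The last condition reads

$$|Z(S_j,U_j)-Z(S_{j-1},U_{j-1})|\le Z(S_j,U_j).$$

Hence $Z(S_j,U_j)\ge2^{-j-1}$. By links and one condition T on the arc $U_0\to o$, impose

$$Z(S_J,U_J)=Z(S_{J+1},U_J)=\dots=Z(S_{J+1},U_0)\le Z(S_{J+1},o).$$

Copy the last slot to $\theta$. Then $\theta\ge1/n$.

*The matrix $Y$.* Require $Z$ to vanish between distinct vertices $L_i^\alpha,L_j^\alpha$, $1\le i,j\le n$, of a long arm. For $\alpha<\beta$, link all the entries $Z(L_i^\alpha,L_j^\beta)$, $1\le i,j\le n$, to one another and to the slot $Z(o,L_{\alpha+1}^\beta)$. Copy this slot to $\xi_{\alpha\beta}$.

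This completes the list. The entries between any two arms are used by at most one copy, addition or block of $Y$.

*Proof of Theorem 5.1* Suppose that the list has a nonconstant solution. Then $n\theta\ge1$, and the unknowns define a matrix $Y\in\mathcal Y$. Let $t\in\mathbb R^r$ have coordinate sum zero. Evaluate the quadratic form of $Z$ at the vector equal to $t_\alpha$ on $L_1^\alpha,\dots,L_n^\alpha$ and to zero elsewhere. This gives

$$n\|t\|^2+n^2\theta\,(t^TYt-\|t\|^2)\ge0.$$

Hence $t^TYt\ge(1-1/(n\theta))\|t\|^2\ge0$. By 5.2 the semidefinite system is feasible.

Conversely, suppose that it is feasible. Take a positive semidefinite $Y\in\mathcal Y$ and the corresponding solution of (5.1) with $\theta=1/n$. Give the entries of $Z$ the values prescribed above, with equality in all the lower bounds leading to $\theta\ge1/n$. Set the other off-diagonal entries to zero. Write

$$Z=\mathrm{Id}+Z_1+Z_2+Z_3.$$

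Here $Z_1$ holds the entries between distinct long arms, and $Z_2$ those between $\{b,S_0,\dots,S_J\}$ and $\{U_0,\dots,U_J\}$. The norm of $Z_2$ is at most the Frobenius norm of this rectangular block, so

$$\|Z_2\|^2\le\frac12+2\sum_{j\ge1}4^{-j-1}=\frac23.$$

The matrix $Z_3$ holds the remaining entries. At most $O(N^2+J)$ of them are nonzero, each of modulus at most $N/n$. None has both indices in long arms, the root being excluded from these, and none involves an end vertex $L_n^\alpha$.

For each $\alpha$ and each vertex $u$ outside the long arms, change $Z_3(u,L_n^\alpha)$ and its symmetric entry to $-\sum_{1\le j<n}Z_3(u,L_j^\alpha)$. Only entries occurring in no condition are altered. Now $Z_2$ and $Z_3$ annihilate the span $W$ of the indicator vectors of the long arms, and

$$\|Z_3\|=O\big(N(N^2+J)/n\big).$$

We choose $n=2^{J+1}$, depending only on $N$ and polynomial in it, so that this bound is at most $1/6$.

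The spaces $W$ and $W^\perp$ are invariant under $Z$. On $W$, in the basis of normalized indicator vectors, $Z$ is the matrix $Y$. On $W^\perp$ we have $Z_1=0$ and $\|Z_2+Z_3\|\le\sqrt{2/3}+1/6<1$. Thus $Z$ is positive semidefinite, and it is the Gram matrix of a nonconstant solution of the list.

The pattern has polynomial size and is connected. By Theorem 4.4, its control fails on some problem exactly when the semidefinite system is feasible. ■

## 6. PRACTICAL CONSIDERATIONS

**6.1** For the familiar schemes the criterion is explicit. When $p=1$ every cycle is constant. A 1-regular control therefore solves all problems exactly when

$$\sum_k(2-\lambda_k)=\infty\quad\text{and}\quad\sum_k\lambda_kw_k(i)=\infty,\qquad(i\in I).$$

No interior point is required, and the termwise minimum of these $m+1$ series may be summable. Likewise, an $m$-regular control which visits the sets cyclically, one at a time, solves all problems exactly when both $\sum\lambda_k$ and $\sum(2-\lambda_k)$ diverge along each residue class modulo $m$.

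**6.2** Overlapping blocks give a quick sufficient test. Suppose that consecutive blocks $B_r,\dots,B_s$ of the pattern cover $I$, and that each $B_k$ among them meets $\{0\}\cup B_r\cup\dots\cup B_{k-1}$. By induction, any orbit is stationary during these steps, at a point fixed by every $R_i$. The regular control then solves all problems, by Corollary 3.2. Thus one step with $\lambda_k<2$ in each period can be enough, with $\lambda_k=2$ in all the others.

**6.3** Any control, regular or not, solves all problems if its shifts accumulate at a control which does. Indeed, the sequence $\{u^k\}$ of Proposition 2.3(ii) is a BIP sequence of the limit control. Its limit is then a cluster point of $\{x^k\}$ in $Q$, and Proposition 2.3(i) gives convergence. So arbitrary steps may be inserted between increasingly long runs of any periodic control that passes Theorem 4.4, in the spirit of the almost simultaneous procedures of [4].

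We do not know whether Theorem 4.7 has a counterpart for general convex sets, or whether condition (c) of Theorem 4.4 implies weak convergence for periodic controls in infinite-dimensional Hilbert spaces.
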